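# THE COMPLEXITY OF LOCAL MINIMIZERS AND KKT POINTS IN UNFILTERED SIMP TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the classical SIMP minimum compliance problem locally. The model is plane stress on identical bilinear square elements, with exponent 3, a fixed positive lower density bound, one load case, one volume constraint, and no filter. The input consists of the load, the supports, and the design domain, which is an arbitrary set of $n$ grid cells, corner contacts being allowed. For every fixed $\delta>0$, it is NP-hard to find a point within Euclidean distance $n^{1/2-\delta}$ of the set of local minimizers, although the whole design space has diameter less than $n^{1/2}$. Further, finding an $\varepsilon$-approximate Karush–Kuhn–Tucker point, with $\varepsilon$ given in binary, is CLS-complete. Under standard complexity assumptions, this rules out two natural improvements of the convergence guarantee for the method of moving asymptotes, by any algorithm, on this class of problems.

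**Key words.** topology optimization, SIMP, method of moving asymptotes, local minimizers, computational complexity

**AMS subject classifications.** 74P05, 90C26, 90C60, 68Q17

## 1. Introduction.

Our aim is to determine what a local optimization method can be expected to deliver on the SIMP minimum compliance problem [2], [18]. This is the model problem of topology optimization and a principal application of the method of moving asymptotes (MMA). Svanberg [20] placed MMA in the class of *conservative convex separable approximation* (CCSA) methods, and he proved that their iterates approach the set of Karush–Kuhn–Tucker (KKT) points.

A user would like two things more. The computed design should be close to a local minimizer. Also, the work should grow only polynomially with the size of the mesh and the number of required digits. The second wish can be met when the SIMP exponent is 1, because the problem is then convex. With the usual exponent 3, the compliance still has a great deal of structure, and one may hope that better approximations, or a different method, could exploit it.

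We prove that both hopes fail in the worst case. Theorem 5.1 constructs instances with at least $n^{1-\delta}$ marked cells. Either all of these are void in every local minimizer, or all are solid in every local minimizer, and it is NP-hard to tell which. Thus even the black-and-white layout of a locally optimal design is hard to find. Theorem 6.1 shows that computing an accurate KKT point is complete for the class CLS of continuous local search problems [5]. It is therefore as hard as finding a KKT point of a general smooth function on a polytope [8]. The class CLS has no polynomial time algorithms under certain cryptographic assumptions [11].

The theorems hold for every fixed rational lower bound, volume fraction, and Poisson ratio in the ranges of section 2. They concern the problem without a filter, and they use irregular domains in which cells meet at corners.

Hardness of *global* structural optimization has long been known; see [21] for trusses with discrete member sizes. Examples in which SIMP continuation behaves badly are given in [19]. We know of no earlier hardness result for local solutions of the SIMP problem.

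The closest results concern quadratic programming (QP). Testing local optimality is hard by Murty and Kabadi [16], finding a point near a local minimizer is NP-hard by Ahmadi and Zhang [1], and finding a KKT point on a box is CLS-complete by Fearnley, Goldberg, Hollender, and Savani [9]. See [6] and [13] for later developments. In these works the objective function can be chosen freely. Here all elements are identical, they lie in a plane, and their nonlinearity is prescribed. Moreover, a reduction must control *all* KKT points, including those far from the intended design.

We build a linkage which distributes prescribed linear combinations of forces to long rods, and we use the load to place each cell at a chosen point of its material law. That elastic networks can realize general linear responses is known from [4] and [10]. Section 5 adapts the strategy of [1], which rests on the Motzkin–Straus theorem [15], with a regularization in the manner of Bomze [3]. Section 6 reduces from [9] and uses Robinson's normal map [17].

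Section 2 states the problem, section 3 describes the linkage, and section 4 derives the optimality conditions of the resulting instances. Local minimizers are treated in section 5 and KKT points in section 6.

## 2. Considered problem and its formulation in forces.

Rational numbers $0<a<\gamma<1$ and $0\le\nu<1/2$ are fixed throughout. The letter $C$ and the symbol $O(\cdot)$ involve only constants which depend on these three numbers.

A *cell* is a unit square of the integer grid. An instance consists of $n$ cells, a set of *supported* (fixed) nodal displacement components, and a rational load vector $f$ on the other, *free*, components. Let $K_0$ be the $8\times8$ stiffness matrix of the exactly integrated bilinear plane stress element, with unit thickness, Young's modulus 1, and Poisson ratio $\nu$. It is rational and positive semidefinite, and its kernel consists of the rigid motions. The matrix $K(x)$ is assembled from the element matrices $x_e^3K_0$, and the supports are required to make it positive definite. The problem is

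$$
\text{minimize } c(x)=f^TK(x)^{-1}f \quad\text{over}\quad X=\Big\{x\in[a,1]^n : \sum_e x_e\le\gamma n\Big\}. \tag{2.1}
$$

A cell is *void* if $x_e=a$ and *solid* if $x_e=1$. A design $x\in X$ is an *$\varepsilon$-KKT point* if

$$
\nabla c(x)^T(x-x')\le\varepsilon\quad\text{for all }x'\in X. \tag{2.2}
$$

The case $\varepsilon=0$ gives the KKT points, which include all local minimizers. By linear programming duality, (2.2) says that complementarity residuals of the kind used in [20, section 8.4] have sum at most $\varepsilon$ for some multiplier.

The range of $K_0$ consists of the corner forces with zero resultant and zero moment. We give it the inner product $\langle q,q'\rangle=q^TK_0^+q'$, where $K_0^+$ is the pseudoinverse. A *force system* $q=(q_e)$ has one such vector for each cell, and inner products of systems are summed over the cells.

Let $\mathcal Q$ be the set of systems whose forces add up to $f$ in every free component. A system whose forces add up to zero there is a *self-stress*. Since $\langle K_0u_e,q_e\rangle=u_e^Tq_e$, the self-stresses form the orthogonal complement of the systems $(K_0u_e)$ generated by admissible displacements $u$. Put

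$$
U(q,x)=\sum_e\|q_e\|^2/x_e^3 .
$$

The next proposition is the classical principle of complementary energy.

**PROPOSITION 2.1.** *For $x\in X$, one has $c(x)=\min_{q\in\mathcal Q}U(q,x)$. The minimizer $q(x)$ satisfies $\nabla c(x)=\nabla_xU(q(x),x)$ and*

$$
\sum_e\langle q_e(x),\tau_e\rangle/x_e^3=0\quad\text{for every self-stress }\tau. \tag{2.3}
$$

*Proof.* Let $u=K(x)^{-1}f$ and $q_e=x_e^3K_0u_e$. This system lies in $\mathcal Q$ and satisfies (2.3), so it is the minimizer. Its value is $u^TK(x)u=c(x)$, and both gradients have the components $-3x_e^2u_e^TK_0u_e$. □

Let $d$ denote the pair of outward forces $\pm(\frac12,\frac12)$ at the ends of the rising diagonal of a cell, or its mirror image on the other diagonal. These are the nodal forces of a uniform uniaxial stress of size 1 along that diagonal. Hence $\|d\|=1$. A cell which carries $sd$ is said to have *tension* $s$.

## 3. A linkage which computes linear forms.

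A *bar* is a cell with two opposite corners which are unsupported and belong to no other cell. In a self-stress the forces at these corners vanish, so a bar carries a tension along its other diagonal. Two bars in line which share an unsupported node have the same tension. A *rod* is a straight diagonal row of bars whose last node is clamped.

**LEMMA 3.1.** *Let $b_1,\dots,b_J\in\mathbb Z^N$ each have a positive entry, let the first $N$ of them be the unit vectors $\mathbf e_i$, and put $B=\max_j\|b_j\|_1$. In time polynomial in $J$ and $B$, one can construct a set $\mathcal L$ of cells with supports, to which $J$ parallel rods of arbitrary lengths can be attached, with the following properties.*

(a) *For every self-stress $\tau$, there is a $t\in\mathbb R^N$ such that rod $j$ has tension $b_j^Tt$ for all $j$.*

(b) *Every $t\in\mathbb R^N$ arises from a self-stress with $\|\tau_e\|\le CB\|t\|$ for all $e$.*

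(c) *The set of pairs $(t,\tau|_{\mathcal L})$ does not depend on the lengths of the rods.*

*Proof.* A *piece* is a rectangle of cells with bars attached diagonally outward at some of its corners. Denote their tensions by $T_{NE},T_{NW},T_{SE},T_{SW}$, with value zero for a missing bar. A displacement which is rigid on each cell of a rectangle is rigid on the whole rectangle. Therefore the piece can balance given tensions if and only if they do no work in the rigid motions which its supports allow. We use three kinds of pieces.

*Crossing.* For one unsupported cell, the conditions are $T_{NE}=T_{SW}$ and $T_{NW}=T_{SE}$.

*Slider.* For one cell whose two lower corners are supported vertically, the only condition is $T_{NE}+T_{SE}=T_{NW}+T_{SW}$. With three bars, this makes one tension the sum of two others. With two bars at neighboring corners, the slider or its rotation by $90^\circ$ gives a *bend* with equal tensions.

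*Copier.* For an unsupported $3\times1$ rectangle, force balance gives the two conditions of a crossing. The moment about the lower left corner is $T_{NE}-\frac32T_{SE}+\frac12T_{NW}$. So the conditions are that all four tensions are equal.

An unused bar is ended by clamping its outer node, which imposes no condition. For each $i$, a chain of copiers supplies any required number of bars with a common tension $t_i$. Each $b_j^Tt$ is then formed by fewer than $B$ additions and subtractions, with one slider for each.

It remains to draw this circuit. The black cells of a checkerboard, joined when they share a node, form a square lattice with diagonal axes. If the end cells of a copier are black, so are its four bars. In the coordinates of this lattice, place the pieces side by side in blocks of constant size. Within each block, use bends to lead the bars into separate downward columns. Give each connection between two pieces its own row below the blocks, and join its two columns there by two bends. The $J$ output columns continue past all these rows and then become the rods. Put a crossing wherever a column passes through a row. With sufficient constant spacing, no unintended cells touch, and all pieces are separated from each other and from the rods by bars.

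This proves (a) and (c). Every tension is at most $B\|t\|$ in absolute value, and there are only finitely many types of pieces, which gives (b). □

Let $\mathcal Z$ be the space of self-stresses with $t=0$. They vanish outside $\mathcal L$. Let $\tau(t)$ be the self-stress of least norm belonging to $t$. It is linear in $t$ and orthogonal to $\mathcal Z$. Define the symmetric matrix $E$ by

$$
t^TEt=\sum_{e\in\mathcal L}\|\tau_e(t)\|^2 .
$$

This matrix is rational, computable in polynomial time, and independent of the rod lengths. Moreover, $\|E\|\le CB^2|\mathcal L|$.

## 4. A family of instances and its optimality conditions.

Two scalar functions describe an optimized bar:

$$
\xi(s)=\min\{1,\max\{a,\sqrt{|s|}\}\},\qquad
h(s)=\frac{s}{\xi(s)^3}=
\begin{cases}
s/a^3,&|s|\le a^2,\\
\operatorname{sign}(s)\,|s|^{-1/2},&a^2\le|s|\le1,\\
s,&|s|\ge1.
\end{cases}
$$

Both are Lipschitz continuous, $h$ is odd, and

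$$
h'\ge-\frac1{2a^3}\ \text{ almost everywhere},\qquad h(s)\le h(a^2)=\frac1a\ \text{ for }s\le1. \tag{4.1}
$$

An instance of the family is specified by vectors $b_j$ as in Lemma 3.1 and by the following data.

- Rod $j$ consists of $R_j\ge1$ *stiff* cells and any number of *working* cells. The cells of $\mathcal L$ are also called stiff. The set of working cells is $\mathcal W$, and $n_0$ is the total number of stiff and working cells.
- Each $e\in\mathcal W$ has a rational *offset* $\sigma_e\in[-2,2]$. If $e$ lies in rod $j$, we write $b_e=b_j$ and $s_e(t)=\sigma_e+b_e^Tt$.
- A vector $\beta\in\mathbb Q^N$, a rational $v_0\in[0,|\mathcal W|]$, and an integer $M\ge C_0n_0$ are given, where $C_0$ is a sufficiently large constant.

Continue rod 1 beyond its clamped node by $M$ further bars, called the *reservoir*, and leave the far end free. Every self-stress vanishes on the reservoir. Put $n=n_0+M$, and define $r$ by

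$$
n_0-|\mathcal W|+v_0+Mr=\gamma n .
$$

Then $|r-\gamma|\le n_0/M$. For $t\in\mathbb R^N$, let $\mu(t)$ be the solution $\mu>0$ of

$$
\sum_{e\in\mathcal W}\xi(\mu s_e(t))+Mr\sqrt\mu=v_0+Mr. \tag{4.2}
$$

The left side is strictly increasing in $\mu$, and the solution satisfies $Mr|\sqrt\mu-1|\le n_0$. We choose $C_0$ so that this inequality implies $\frac12\le\mu\le2$ and $a<r\sqrt\mu<1$.

Let $\hat x(t)$ be the design which equals 1 on stiff cells, $\xi(\mu(t)s_e(t))$ on working cells, and $r\sqrt{\mu(t)}$ on the reservoir. Its volume is $\gamma n$. Finally, put $v(t)=\sum_{e\in\mathcal W}\xi(s_e(t))$ and

$$
G_\mu(t)=\beta+Et+\sum_jR_j(b_j^Tt)\,b_j+\sum_{e\in\mathcal W}\frac{h(\mu s_e(t))}{\mu}\,b_e,\qquad G(t)=G_{\mu(t)}(t). \tag{4.3}
$$

**LEMMA 4.1.** *For all $t,t'$ and all $\mu,\mu'\in[\frac12,2]$,*

$$
|\mu(t)-1|\le\frac{C|v(t)-v_0|}{M},\qquad
|\mu(t)-\mu(t')|\le\frac{Cn_0B}{M}\|t-t'\|,
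$$

$$
\|G_\mu(t)-G_{\mu'}(t)\|\le Cn_0B|\mu-\mu'| .
$$

*Proof.* The sum in (4.2) is nondecreasing in $\mu$. Hence $Mr|\sqrt{\mu(t)}-\sqrt{\mu'}|$ is at most the absolute residual of (4.2) at $\mu'$. The choices $\mu'=1$ and $\mu'=\mu(t')$ give the first two bounds. The third holds because $h$ is Lipschitz continuous and $h(\mu s)/\mu=s$ for $|s|\ge2$. □

**PROPOSITION 4.2.** *In time polynomial in $n$, $B$, and the bit length of the data, one can construct an instance of (2.1) on these $n$ cells and an integer $\Pi\ge1$. There is a map $x\mapsto t(x)$, computable in polynomial time, with the following properties.*

(a) *If $x$ is an $\varepsilon$-KKT point with $\varepsilon\le\Pi^{-2}$, then $\|G(t(x))\|\le\Pi\sqrt\varepsilon$. If $x$ is a KKT point, then also $x=\hat x(t(x))$.*

(b) *If $x$ is a local minimizer and $t=t(x)$, then no $p\in\mathbb R^N$ satisfies $p^TG(t+\alpha p)<0$ for all sufficiently small $\alpha>0$.*

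*Proof. Step 1: the load and the supports.* Consider the free components at nodes which belong only to stiff cells. Every stiff cell has such a component. Starting from zero, assign values from $\{0,1,2,3,4\}$ to these components one at a time, so that after each assignment no cell at the current node moves rigidly. This is possible because each of the at most four cells excludes at most one value.

The resulting displacement $u^\circ$ vanishes on working and reservoir cells. On stiff cells, $1/C\le\|K_0u_e^\circ\|\le C$. The system $(K_0u^\circ_e)$ is orthogonal to all self-stresses.

Put $\Theta=1+4a^{-3}n+\|\beta\|_1$, and choose an integer $P\le C\Theta$ with $P\|K_0u^\circ_e\|\ge2\Theta+3$ on all stiff cells. Define $q^0$ as $\sigma_ed$ on working cells, $r^2d$ on the reservoir, and $PK_0u^\circ_e$ on stiff cells. For each $i\le N$, add $\beta_id$ on one stiff cell of rod $i$.

Next, keep a maximal set of free components whose columns in the map $u\mapsto(K_0u_e)$ are linearly independent, and support all the others. This makes $K(x)$ positive definite. It changes neither the range of the map nor the self-stresses. Let $f$ be the sum of the forces $q^0$ in the remaining free components. Then

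$$
\mathcal Q=\{q^0+\tau(t)+\zeta:\ t\in\mathbb R^N,\ \zeta\in\mathcal Z\},
$$

and we let $t(x)$ be the parameter of $q(x)$.

*Step 2: the best design for given forces.* For $q\in\mathcal Q$, put $y_e=\xi(\mu\|q_e\|)$, with $\mu$ chosen so that $\sum_ey_e=\gamma n$. The reservoir carries $r^2d$, so, as for (4.2), there is such a $\mu$ in $[\frac12,2]$.

Let $\lambda=3/\mu^2\ge\frac34$ and $\chi=\sqrt{\mu\|q_e\|}$. The derivative of $\|q_e\|^2/x_e^3+\lambda x_e$ is $\lambda(1-\chi^4/x_e^4)$. For $x_e\in[a,1]$ with $x_e\neq y_e$, it has the sign of $x_e-y_e$, and its absolute value is at least $\lambda|x_e-\chi|\ge\lambda|x_e-y_e|$. Integrating, summing over $e$, and using $\sum x_e\le\sum y_e$, we get

$$
U(q,x)-U(q,y)\ge\tfrac38\|x-y\|^2\quad\text{for all }x\in X. \tag{4.4}
$$

Suppose that $q=q^0+\tau$, where $\tau=\tau(t)+\zeta$ and $\|\tau\|\le\Theta+1$. Then $\|q_e\|\ge2$ on stiff cells, so $y_e=1$ there. Hence $\mu=\mu(t)$ and $y=\hat x(t)$. The orthogonality properties of $u^\circ$ and $\tau(t)$ then give

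$$
\sum_e\langle q_e,\tau_e(p)+\zeta'_e\rangle/y_e^3=p^TG(t)+\langle\zeta,\zeta'\rangle
\quad\text{for all }p\in\mathbb R^N,\ \zeta'\in\mathcal Z. \tag{4.5}
$$

*Step 3: proof of* (a). Let $x$ be an $\varepsilon$-KKT point, let $q=q(x)=q^0+\tau$, and let $y$ be as in Step 2. Since $U(q,\cdot)$ is convex with gradient $\nabla c(x)$ at $x$, we have $U(q,x)-U(q,y)\le\varepsilon$. By (4.4), $\|x-y\|\le2\sqrt\varepsilon$. Also, $\|q\|^2\le U(q,x)\le a^{-3}\|q^0\|^2$. Therefore (2.3) implies

$$
\Big|\sum_e\langle q_e,\tau'_e\rangle/y_e^3\Big|\le C\|q^0\|\sqrt\varepsilon\,\|\tau'\|
\quad\text{for every self-stress }\tau'. \tag{4.6}
$$

Take $\Pi$ to be an integer upper bound for a sufficiently large constant times $Bn(1+\|q^0\|)$. For $\varepsilon\le\Pi^{-2}$, the right side of (4.6) is then at most $\|\tau'\|$.

We have $\|q_e/y_e^3-q_e\|\le2a^{-3}$, because $y_e=1$ whenever $\|q_e\|\ge2$. Thus (4.6) with $\tau'=\tau$ gives $\langle q,\tau\rangle\le(1+2a^{-3}\sqrt n)\|\tau\|$. The part of $q^0$ which contains $P$ is orthogonal to $\tau$, so $|\langle q^0,\tau\rangle|\le(2\sqrt n+\|\beta\|)\|\tau\|$. Subtraction yields $\|\tau\|\le\Theta$.

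Hence (4.5) applies. Together with (4.6) and $\|\tau(p)\|\le CB\sqrt n\|p\|$, it gives the bound on $G$. If $\varepsilon=0$, we also obtain $x=y=\hat x(t)$ and $\zeta=0$.

*Step 4: proof of* (b). Let $\Psi(t')=\min_{x'\in X}U(q^0+\tau(t'),x')$. For $t'$ near $t$, the unique minimizer is $\hat x(t')$, which is continuous in $t'$. So Danskin's theorem and (4.5) give $\nabla\Psi=2G$ near $t$. By Proposition 2.1 and local minimality,

$$
\Psi(t')\ge c(\hat x(t'))\ge c(x)=\Psi(t)
$$

for $t'$ near $t$. Thus $t$ is a local minimizer of $\Psi$, which proves (b). □

## 5. The complexity of local minimizers.

Let $\Gamma$ be a graph on $N\ge2$ vertices, with adjacency matrix $A_\Gamma$ and independence number $\alpha(\Gamma)$. It is NP-complete to decide whether $\alpha(\Gamma)>k$, given $\Gamma$ and an integer $1\le k<N$ [12].

**THEOREM 5.1.** *Fix $\delta\in(0,1)$. From $(\Gamma,k)$, one can construct in polynomial time an instance of (2.1) with $n$ cells and polynomially bounded integer loads, a set $\mathcal I$ of at least $n^{1-\delta}$ cells, and a rational design $\bar x\in X$ which is void on $\mathcal I$, such that the following hold.*

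(i) *If $\alpha(\Gamma)\le k$, then $\bar x$ is the only KKT point.*

(ii) *If $\alpha(\Gamma)>k$, then every local minimizer is solid on $\mathcal I$.*

The proof requires a choice of data and three lemmas. Let $\mathbf 1$ be the vector of ones, and put

$$
A=(k+\tfrac12)(I+2A_\Gamma)-\mathbf 1\mathbf 1^T,\qquad \omega=\frac1{10N^3}.
$$

The off-diagonal entries of $A$ are $2k$ on edges and $-1$ elsewhere. Its absolute row sums, and hence $\|A\|$, are at most $2N^2$. Choose an integer $\kappa\in[30N^5,CN^5]$ such that $m=2a^3\kappa$ is an integer, and let

$$
g(s)=m\big(h(a^2+s)-1/a\big)+\kappa s,\qquad s_*=\min\{1-a^2,\ \omega a^2/(2\kappa)\}.
$$

On $(0,1-a^2)$ we have $g'(s)=\kappa\big(1-(1+s/a^2)^{-3/2}\big)$. Together with (4.1), this gives

$$
g(s)\le\kappa s\ \ (s\le0),\qquad g(s)\ge0\ \ (s\ge0),\qquad 0\le g'(s)\le\omega\ \ (0<s<s_*). \tag{5.1}
$$

Put $D=\lceil8/s_*\rceil$. For a positive integer $\ell$ and an even positive integer $\Lambda$, use the following rods.

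| Vector | Stiff cells | Working cells |
|---|---|---|
| $\mathbf e_i$ | $\Lambda\big(\kappa+A_{ii}-\sum_{j\ne i}\lvert A_{ij}\rvert\big)$ | $\Lambda m$, with offset $a^2$ |
| $\mathbf e_i+\operatorname{sign}(A_{ij})\mathbf e_j$, $i<j$ | $\Lambda\lvert A_{ij}\rvert$ | none |
| $D\mathbf 1$ | $1$ | $\ell$, with offset $0$ |

The working cells of the last rod form $\mathcal I$. Take $\beta=-(\Lambda m/a)\mathbf 1$ and $v_0=v(0)=a|\mathcal W|$, so that $\mu(0)=1$. Let $\bar x=\hat x(0)$. With $g$ applied componentwise, (4.3) becomes

$$
G_1(t)=\Lambda\big(At+g(t)\big)+Et+D^2(\mathbf 1^Tt)\mathbf 1+\ell D\,h(D\mathbf 1^Tt)\mathbf 1 .
$$

The linkage does not depend on $\ell$ or $\Lambda$. We can therefore choose $\Lambda\le\ell N^{C}$ with

$$
\|E\|+D^2N(1+\ell a^{-3})\le\tfrac12\omega\Lambda. \tag{5.2}
$$

Then $n_0\le\Lambda N^C$. By Lemma 4.1, we can choose $M\le\Lambda N^C$ such that, for all $t,t',t''$,

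$$
|\mu(t)-\mu(t')|\le\omega\|t-t'\|,\qquad
\|G_{\mu(t)}(t'')-G_{\mu(t')}(t'')\|\le\tfrac12\omega\Lambda\|t-t'\|. \tag{5.3}
$$

It follows that

$$
\|G(t)/\Lambda-At-g(t)\|\le\omega\|t\|\quad\text{for all }t\in\mathbb R^N. \tag{5.4}
$$

Write $t=t^+-t^-$ for the decomposition into positive and negative parts.

**LEMMA 5.2.** *If $\alpha(\Gamma)\le k$ and $G(t)=0$, then $t=0$.*

*Proof.* The Motzkin–Straus theorem [15] states that $(\mathbf 1^Ty)^2\le\alpha(\Gamma)\,y^T(I+A_\Gamma)y$ for $y\ge0$. Hence $y^TAy\ge\frac12\|y\|^2$ for $y\ge0$. By (5.1),

$$
t^T(At+g(t))\ge\tfrac12\|t^+\|^2-4N^2\|t^+\|\|t^-\|+(\kappa-2N^2)\|t^-\|^2\ge\tfrac14\|t\|^2 .
$$

Since $\omega<\frac14$, the claim follows from (5.4). □

**LEMMA 5.3.** *If $G(t)=0$, then $\|t^-\|\le\omega\|t\|$.*

*Proof.* By (5.1) and (5.4), $\kappa\|t^-\|\le\|g(t)\|\le3N^2\|t\|$. □

**LEMMA 5.4.** *If $\alpha(\Gamma)>k$ and $x$ is a local minimizer, then $\|t(x)\|>s_*/3$.*

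*Proof.* Let $t=t(x)$, so that $G(t)=0$. Let $p$ be the indicator vector of an independent set of size $k+1$. Then $p^TAp=-\frac12\|p\|^2$. By (5.1) and (5.4),

$$
p^TG(\alpha p)\le\Lambda\alpha(-\tfrac12+2\omega)\|p\|^2<0
$$

for small $\alpha>0$. So $t\neq0$ by Proposition 4.2(b).

Assume that $0<\|t\|\le s_*/3$, and let $S=\{i:t_i>\omega\|t\|\}$. We first show that $S$ is independent. Suppose that $i,j\in S$ are adjacent, and put $p=\mathbf e_i-\mathbf e_j$ and $\mu=\mu(t)$. By (5.3), the number

$$
z_i=\mu(a^2+t_i)-a^2=t_i+(\mu-1)(a^2+t_i)
$$

lies in $(0,2t_i)\subset(0,s_*)$, and likewise $z_j\in(0,s_*)$. The only working cells with $b_e^Tp\neq0$ are those of rods $i$ and $j$. Hence $\alpha\mapsto p^TG_\mu(t+\alpha p)$ is differentiable at zero, with derivative

$$
\Lambda\big(p^TAp+g'(z_i)+g'(z_j)\big)+p^TEp\le\Lambda(-2k-1+3\omega).
$$

By (5.3), replacing $G_\mu$ by $G$ changes this function by at most $\omega\Lambda\alpha$. Thus $p^TG(t+\alpha p)<0$ for small $\alpha>0$, which contradicts Proposition 4.2(b).

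Let $y$ agree with $t$ on $S$ and vanish elsewhere. Lemma 5.3 gives $\|t-y\|\le\omega\sqrt N\|t\|$, so $\|y\|\ge0.9\|t\|$. Since $S$ is independent, the submatrix $A_{SS}$ equals $(k+\frac12)I-\mathbf 1\mathbf 1^T$. Its eigenvalues lie in $\frac12+\mathbb Z$, and so $\|A_{SS}y_S\|\ge0.45\|t\|$. On the other hand, the rows of (5.4) in $S$, together with (5.1), give

$$
\|A_{SS}y_S\|\le(2N^2\sqrt N+2)\,\omega\|t\|\le0.4\|t\| .
$$

This is a contradiction. □

*Proof of Theorem 5.1.* We have $n\le\ell N^{C}$. Taking $\ell=N^{\lceil C/\delta\rceil}$ makes $n$ polynomial in $N$ and gives $\ell\ge n^{1-\delta}$. The loads constructed in Proposition 4.2 are polynomially bounded and have a polynomially bounded common denominator. Multiplying by this denominator changes neither the KKT points nor the local minimizers.

In case (i), every KKT point equals $\hat x(0)$, by Proposition 4.2(a) and Lemma 5.2. A KKT point exists because $X$ is compact.

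In case (ii), let $x$ be a local minimizer and $t=t(x)$. Lemmas 5.3 and 5.4 give

$$
\mathbf 1^Tt=\|t\|_1-2\|t^-\|_1\ge(1-2\omega\sqrt N)\|t\|\ge s_*/4 .
$$

Hence $\mu(t)D\mathbf 1^Tt\ge1$, and $x=\hat x(t)$ is solid on $\mathcal I$. □

**COROLLARY 5.5.** *Fix $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns, for every instance of (2.1), a point within Euclidean distance $n^{1/2-\delta}$ of a local minimizer. The same holds for distance less than $(1-a)/2$ in the maximum norm. Further, it is coNP-hard to decide whether a given design is a local minimizer.*

*Proof.* Apply such an algorithm to the instance of Theorem 5.1. The mean of its output over $\mathcal I$ differs from that of a local minimizer by at most $n^{-\delta/2}$ in the first case, and by less than $(1-a)/2$ in the second. For large $N$, comparison of this mean with $(1+a)/2$ decides whether $\alpha(\Gamma)>k$. Finally, $\bar x$ is a local minimizer if and only if $\alpha(\Gamma)\le k$. □

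The exponent $1/2$ and the constant $(1-a)/2$ cannot be increased, as is seen by returning the center of the box.

## 6. The complexity of KKT points.

**THEOREM 6.1.** *The following problem is CLS-complete: given an instance of (2.1) and a rational $\varepsilon>0$ in binary, find an $\varepsilon$-KKT point.*

We use the main theorem of [9]. It states that it is CLS-complete, given a rational quadratic $\psi(y)=\frac12y^THy+l^Ty$ and $\varepsilon_0>0$ in binary, to find $y\in[0,1]^N$ such that, for all $i$,

$$
y_i>0\ \Rightarrow\ \partial_i\psi(y)\le\varepsilon_0,\qquad
y_i<1\ \Rightarrow\ \partial_i\psi(y)\ge-\varepsilon_0. \tag{6.1}
$$

Here $H$ is symmetric. After scaling, we may assume that $\|H\|\le\frac12$, $\|l\|\le\frac12$, and $\varepsilon_0\le1$.

Three lemmas precede the proof. The first gives membership. The other two provide bounds and adjustable coefficients, using groups of cells whose total volume is constant to first order.

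**LEMMA 6.2.** *The problem in Theorem 6.1 belongs to CLS.*

*Proof.* On $[a,1]^n$, the first and second derivatives of $K(x)$ in any unit direction lie between $-CK(x)$ and $CK(x)$. Hence $c$, $\|\nabla c\|$, and $\|\nabla^2c\|$ are bounded by $L=C(1+c(\mathbf 1))$. Let $F(x)$ be the projection of $x-\nabla c(x)/L$ on $X$. This map is 2-Lipschitz and computable in polynomial time. The projection inequality gives, for $x,x'\in X$,

$$
\nabla c(x)^T(x-x')\le2L\sqrt n\,\|x-F(x)\|,\qquad c(F(x))\le c(x)-\tfrac L2\|x-F(x)\|^2 .
$$

So it suffices to find $x$ with $\|x-F(x)\|\le\varepsilon/(2Ln)$.

Finding such an approximate fixed point of a polynomial time computable Lipschitz self-map of a polytope is in PPAD [7]. It is also in PLS. Indeed, take a sufficiently fine grid based at $a\mathbf 1$, and let the successor of $x$ be $F(x)$ rounded down to the grid. The successor lies in $X$. It lowers a suitably rounded value of $c$ unless $x$ is already a solution, and polynomially many bits suffice. Finally, $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ by [8]. □

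**LEMMA 6.3.** *Let $m$ and $am$ be positive integers, let $\vartheta=\frac m2(1+a^{-2})$, and define*

$$
\phi(s)=am\,h(a^2+s)+m\,h(-1+s)+\vartheta s .
$$

*Then $\phi$ is $Cm$-Lipschitz, and for all real $s$,*

$$
|\phi(s)-3\vartheta\min\{s,0\}|\le Cms^2, \tag{6.2}
$$

$$
s\,\big(\phi(s)-\phi(-s)\big)\ge2ms^2, \tag{6.3}
$$

$$
|am\,\xi(a^2+s)+m\,\xi(-1+s)-m(1+a^2)|\le Cm\min\{|s|,s^2\}. \tag{6.4}
$$

*Proof.* We have $\phi(0)=0$. At zero, the first two terms of $\phi$ together have left derivative $2\vartheta$ and right derivative $-\vartheta$. The expression inside the absolute value in (6.4) vanishes for small $s\le0$, and its right derivative at zero is $am/(2a)-m/2=0$. One-sided Taylor expansions near zero, and Lipschitz continuity elsewhere, give (6.2) and (6.4).

For (6.3), it is enough to take $s>0$. By (4.1),

$$
h(a^2+s)-h(a^2-s)\ge-s/(2a^3).
$$

On $[a^2,1]$, the convex function $h$ lies below its chord, whose slope is $-1/(a(1+a))\ge-1/(2a^2)$. With (4.1), this gives $h(1-s)\le1+s/(2a^2)$ for every $s>0$. Therefore

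$$
h(-1+s)-h(-1-s)\ge s-s/(2a^2).
$$

Adding the contributions, we obtain $\phi(s)-\phi(-s)\ge(-ma^{-2}+m+2\vartheta)s=2ms$. □

**LEMMA 6.4.** *Given rationals $w\ge1$ and $0<\eta\le1$, one can compute in polynomial time an integer $R\in[1,w+C]$, at most $C$ rational offsets $\sigma\in[-1,1]$, and the rational number $\bar v=\sum_\sigma\xi(\sigma)$, such that for all real $s$,*

$$
\Big|Rs+\sum_\sigma h(\sigma+s)-ws\Big|+\Big|\sum_\sigma\xi(\sigma+s)-\bar v\Big|\le C\min\{|s|,\ s^2+\eta^2\}.
$$

*Proof.* Fix a nondegenerate compact subinterval of $(a,1)$. Choose a constant integer $n_1$ so large that $n_1/\rho^3$ covers an interval of length at least 1 as $\rho$ runs through this subinterval. By bisection, find an integer $R$ and a rational $\rho$ in the subinterval with $|R-n_1/\rho^3-w|\le\eta$.

Use $n_1$ copies of each of the offsets $\pm\rho^2$. One pair contributes $-s/\rho^3+O(s^2)$ to the first sum and $2\rho+O(s^2)$ to the second. The bound $C|s|$ follows from Lipschitz continuity. □

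*Proof of Theorem 6.1.* By Lemma 6.2, only hardness remains. Build the linkage for the $N^2$ vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i<j$. Let $w_0\ge\|E\|+2$ be an integer of polynomial size. Choose $m$, of polynomial size and with $am$ an integer, larger than a sufficiently large constant times $N^2w_0$. With $\vartheta$ from Lemma 6.3, put

$$
\kappa=3\vartheta,\qquad A=(I-H/\kappa)^{-1}H,\qquad \tilde l=(I-H/\kappa)^{-1}l .
$$

Then $A$ is symmetric, $\|A\|\le1$, and $\|\tilde l\|\le1$. Give the rods $\mathbf e_i\pm\mathbf e_j$ and $\mathbf e_i$ the weights

$$
w_{ij}^\pm=w_0\pm\tfrac12(A_{ij}-E_{ij}),\qquad w_i=2\vartheta+A_{ii}-E_{ii}-2(N-1)w_0 .
$$

All weights are at least 1. Summing over the rods, with their weights $w$ and vectors $b$, we have

$$
E+\sum w\,bb^T=A+2\vartheta I. \tag{6.5}
$$

Let $\eta=\varepsilon_0/(C_1mN^2)$, where $C_1$ is a large constant. Give each rod the stiff and working cells which Lemma 6.4 provides for its weight. To the rod $\mathbf e_i$, add $am$ working cells with each of the offsets $a^2$ and $-a^2-\eta$, and $m$ working cells with each of the offsets $-1$ and $1-\eta$. Since $h$ is odd, these added cells contribute

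$$
\phi(t_i)-\phi(\eta-t_i)-2\vartheta t_i+\vartheta\eta
$$

to the $i$th component of $G_1(t)$.

Take $\beta=\eta(\tilde l-\vartheta\mathbf 1)$. Let $v_0$ be $2Nm(1+a^2)$ plus the sum of the numbers $\bar v$ over all rods, and let $M=\lceil C_0\rceil n_0^2$. The number of cells is polynomial in $N$, and all data have polynomial bit length.

Write $\varrho(t)=\min\{\|t\|+\eta,\ \|t\|^2+\eta^2\}$. By (6.4) and Lemma 6.4, $|v(t)-v_0|\le Cn_0\varrho(t)$. Since $B\le2$, Lemma 4.1 gives $\|G(t)-G_1(t)\|\le C\varrho(t)$. Combining this with (6.5) and Lemma 6.4, we obtain

$$
G(t)=At+\eta\tilde l+\big(\phi(t_i)-\phi(\eta-t_i)\big)_{i=1}^N+\Delta(t),\qquad\|\Delta(t)\|\le CN^2\varrho(t). \tag{6.6}
$$

Now let $x$ be an $\varepsilon$-KKT point of the instance from Proposition 4.2, with $\varepsilon=\eta^4/\Pi^2$. Then $t=t(x)$ satisfies $\|G(t)\|\le\eta^2$. By (6.3), (6.6), the Lipschitz bound for $\phi$, and the choice of $m$,

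$$
t^TG(t)\ge(2m-CN^2)\|t\|^2-Cm\sqrt N\eta\|t\|\ge m\|t\|\big(\|t\|-C\sqrt N\eta\big).
$$

Hence $\|t\|\le C\sqrt N\eta$. This excludes all approximate KKT points far from the intended design.

Put $z=t/\eta$, and let $y$ be the projection of $z$ on $[0,1]^N$. Then

$$
\min\{t_i,0\}-\min\{\eta-t_i,0\}=\eta(z_i-y_i).
$$

So (6.2) and (6.6) give

$$
\|Az+\tilde l+\kappa(z-y)\|\le CmN^2\eta .
$$

Multiplication by $I-H/\kappa$ turns the vector on the left into $Hy+l+\kappa(z-y)$. If $C_1$ is large enough, it follows that

$$
\|\nabla\psi(y)+\kappa(z-y)\|\le\varepsilon_0 .
$$

We have $z_i-y_i\ge0$ when $y_i>0$, and $z_i-y_i\le0$ when $y_i<1$. Thus $y$ satisfies (6.1), and it is computed from $x$ in polynomial time. □

## 7. Conclusions.

For the unfiltered SIMP problem (2.1) on general sets of grid cells, locating a local minimizer even roughly is NP-hard, and computing an accurate KKT point is CLS-complete. These statements apply to every CCSA method whose iterations take polynomial time, whatever its approximating functions and its rules for moving the asymptotes. They apply equally to sequential QP methods and to interior point methods such as [14]. Unless $\mathrm P=\mathrm{NP}$, none of them always comes near a local minimizer in polynomially many iterations. Unless all of CLS is solvable in polynomial time, none always reaches tolerance $\varepsilon$ in a number of iterations polynomial in the input length and $\log(1/\varepsilon)$.

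Both are worst-case results. Theorem 5.1 relies on a design at which strict complementarity fails. Theorem 6.1 needs very small tolerances, since the inequalities in Lemma 6.2 show that gradient projection takes a number of steps polynomial in $n$ and $L/\varepsilon$. The proofs also use the freedom to choose the domain and the supports. They do not cover a full rectangular domain or a density filter, and we leave those cases open.
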